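\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[body={15.5cm,21cm}, top=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ltwo}{\mathbb{L}^2}

\begin{document}
\title{A Direct Proof of the Multiple Stopping Theorem\\ under $g$-expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of H.~Li's theorem on optimal multiple stopping under $g$-expectation: the value is that of an iterated single stopping problem, and the successive contact times are optimal. The generator is Lipschitz with $g(t,0)=0$. The reward is nonnegative and continuous, vanishes at maturity and has a square-integrable supremum. We obtain all the required regularity, for any number of rights, from one estimate on the cost of postponing a strategy. The reduction and the optimality then follow from one chain of inequalities. The proof uses neither reflected BSDEs nor any theorem on single stopping. It also covers the discrete-time case.
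\end{abstract}

\textbf{Key words}: optimal multiple stopping, $g$-expectation, refraction period

\textbf{MSC-classification}: 60G40

\section{Introduction}

A swing option may be exercised several times before maturity, with a refraction period $\delta$ between two exercises. Its valuation is an optimal multiple stopping problem. The classical solution reduces it to single stopping problems, in which the reward for stopping is the current payoff plus the value of the remaining rights after the waiting period. This goes back to Haggstrom \cite{H} in discrete time and to Carmona and Touzi \cite{CT} in continuous time. More general rewards are treated in \cite{B} and \cite{KQR}.

Under Knightian uncertainty, the expectation is replaced by a nonlinear evaluation. In \cite{L1}, optimal multiple stopping times are constructed for sublinear evaluations, while \cite{GQY} treats general evaluations and Bermudan strategies. Li \cite{L} solved the continuous-time problem with a refraction period for the $g$-expectation of Peng \cite{P}, without sublinearity. His main result, \cite[Theorem 3.5]{L}, identifies the value with that of the iterated single stopping problem and shows that the successive contact times are optimal.

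The difficulty is the regularity of the new rewards, which have the form $X_t+\cE_t[Y_{t+\delta}]$. In \cite{L}, it is handled by induction on the number of rights. At each step, the value process $Y$ is identified with the solution of a reflected backward stochastic differential equation (BSDE), and its drift, martingale and reflection terms are estimated separately. The single stopping theorem of Cheng and Riedel \cite{CR} and optional sampling for $g$-supermartingales are then applied, and a verification argument concludes. Both proofs given in \cite{L} rest on these steps, and we know of no other proof.

In this paper, we start from the multiple stopping problem itself. If a strategy with $j$ rights is postponed by at most $h$, its payoff changes by at most $j$ times the modulus of continuity of $X$ at $h$. Hence the value process and the new reward can be approximated uniformly by continuous processes built from finitely many ordinary BSDEs. This needs no induction and no optimal stopping time. Once continuity is known, a maximizing sequence of strategies cannot, in the limit, exercise before the value meets the reward, and the theorem follows. Besides textbook probability, we rely only on existence and uniqueness for Lipschitz BSDEs. In particular, the single stopping problem is solved along the way, as the case of one right.

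Several ingredients are borrowed. The pasting argument of Lemma \ref{l1} and the inequalities behind the reduction are standard; see \cite[Proposition 2.1 and Theorem 2.1]{KQR}. Replacing a stopping time $\tau$ by $\tau\vee\rho$ is the classical way to prove right-continuity of a value in expectation; see \cite{E} and \cite[Proposition 1.5]{KQR}. For one right and a sublinear expectation, Ekren, Touzi and Zhang \cite[Lemmas 4.2 and 4.4]{ETZ} transfer a modulus of continuity from the reward to the value, and show that a nearly optimal time rarely comes before the value is close to the reward. Uniform approximation by martingales with deterministic weights is familiar from the theory of optional projections. Our contribution is to postpone whole strategies, with an error bound that is uniform in the time of evaluation, and to show that this replaces both the reflected BSDEs and the inductive regularity argument.

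Section 2 introduces the $g$-expectation and the stopping problem. The theorem is proved in Section 3, and Section 4 adapts the proof to discrete time.

\section{Optimal multiple stopping: the framework}

Fix $T>0$. Let $B$ be a $d$-dimensional Brownian motion with augmented natural filtration $(\cF_t)_{t\le T}$, and put $\cF_t=\cF_T$ for $t>T$. Stopping times take values in $[0,\infty)$. We write $\Ltwo$ for the square-integrable $\cF_T$-measurable random variables and $E_\sigma[\cdot]$ for $E[\,\cdot\,|\cF_\sigma]$. Relations between random variables hold almost surely.

\begin{assumption}\label{ag}
The generator $g:\Omega\times[0,T]\times\mathbb{R}^d\to\mathbb{R}$ is progressively measurable for each $z$. It satisfies $g(t,0)=0$ and $|g(t,z)-g(t,z')|\le\kappa|z-z'|$ for some constant $\kappa$.
\end{assumption}

By the theorem of Pardoux and Peng \cite{PP}, for each $\xi\in\Ltwo$ the BSDE
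\[
y_t=\xi+\int_t^T g(s,z_s)\,ds-\int_t^T z_s\,dB_s,\qquad t\in[0,T],
\]
has a unique progressively measurable solution with $y$ continuous and $E[\sup_t y_t^2+\int_0^T|z_t|^2dt]<\infty$. For a stopping time $\sigma$, the $g$-expectation is $\cE_\sigma[\xi]=y_{\sigma\wedge T}$. Clearly $\cE_\sigma[0]=0$. We shall use four well-known properties (see \cite{EPQ}, \cite{P}). With $C=e^{\kappa^2T/2}$, for all stopping times $\sigma,\rho$ and all $\xi,\eta\in\Ltwo$,
\begin{align}
\cE_\sigma[\cE_\rho[\xi]]&=\cE_{\sigma\wedge\rho}[\xi],\label{tower}\\
\cE_\sigma[\eta+\xi]&=\eta+\cE_\sigma[\xi] &&\text{if $\eta$ is $\cF_\sigma$-measurable},\label{cash}\\
|\cE_\sigma[\xi]-\cE_\sigma[\eta]|&\le C\,E_\sigma[|\xi-\eta|^2]^{1/2},\label{upper}\\
\big(E_\sigma[\sqrt{\xi-\eta}\,]\big)^2&\le C^2\,(\cE_\sigma[\xi]-\cE_\sigma[\eta]) &&\text{if $\xi\ge\eta$}.\label{lower}
\end{align}
We recall why they hold. Since $g(t,0)=0$, a solution stopped at $\rho$ is again a solution, which gives \eqref{tower}. If $z,z'$ correspond to $\xi,\eta$, write $g(t,z_t)-g(t,z'_t)=b_t\cdot(z_t-z'_t)$ with $b$ progressively measurable and $|b|\le\kappa$. Girsanov's theorem yields
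\[
\cE_\sigma[\xi]-\cE_\sigma[\eta]=E_\sigma[D(\xi-\eta)],\qquad
D=\exp\Big(\int_{\sigma\wedge T}^T b_t\,dB_t-\frac12\int_{\sigma\wedge T}^T|b_t|^2dt\Big).
\]
Here $E_\sigma[D]=1$, which gives \eqref{cash}. Moreover $E_\sigma[D^2]\le C^2$ and $E_\sigma[D^{-1}]\le C^2$, so \eqref{upper} and \eqref{lower} follow from the Cauchy--Schwarz inequality.

By \eqref{lower}, $\cE_\sigma$ is monotone. By \eqref{upper}, it is continuous from $\Ltwo$ to $\Ltwo$, and it is local: if $\xi=\eta$ on $A\in\cF_\sigma$, then $\cE_\sigma[\xi]=\cE_\sigma[\eta]$ on $A$.

\begin{assumption}\label{aX}
The reward $(X_t)_{t\le T}$ is adapted, nonnegative and continuous, with $X_T=0$ and $\bar X=\sup_{t\le T}X_t\in\Ltwo$.
\end{assumption}

We put $X_t=0$ for $t>T$, so that the paths of $X$ are uniformly continuous on $[0,\infty)$. Fix $\delta\ge0$. A \emph{strategy} with $j$ rights starting from a stopping time $\rho$ is a vector of stopping times $\pi=(\tau_1,\dots,\tau_j)$ with $\tau_1\ge\rho$ and $\tau_{i+1}\ge\tau_i+\delta$. Let $\cS^j_\rho$ be the set of these strategies. The payoff and the value are
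\[
X(\pi)=\sum_{i=1}^jX_{\tau_i},\qquad Z^j(\rho)=\esssup_{\pi\in\cS^j_\rho}\cE_\rho[X(\pi)].
\]
For $j=0$ there is only the empty strategy, and $Z^0(\rho)=0$. Note that $Z^j(r)=0$ for every constant $r\ge T$, and that
\begin{equation}\label{dom}
0\le Z^j(\rho)\le\sup_t\cE_t[j\bar X]\in\Ltwo .
\end{equation}

\section{Optimal multiple stopping: the continuous-time case}

Assumptions \ref{ag} and \ref{aX} are in force throughout this section. We begin with the usual pasting argument.

\begin{lemma}\label{l1}
Let $j\ge0$ and let $\sigma,\rho$ be stopping times. There exist $\pi^n\in\cS^j_\rho$ such that $\cE_\rho[X(\pi^n)]\to Z^j(\rho)$ in $\Ltwo$, and
\begin{equation}\label{dp}
\cE_\sigma[Z^j(\rho)]=\esssup_{\pi\in\cS^j_\rho}\cE_\sigma[X(\pi)]\qquad\text{on }\{\sigma\le\rho\}.
\end{equation}
In particular, if $\sigma\le\rho$, then $\cE_\sigma[Z^j(\rho)]\le Z^j(\sigma)$.
\end{lemma}

\begin{proof}
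Given $\pi,\pi'\in\cS^j_\rho$, follow $\pi$ on the event $\{\cE_\rho[X(\pi)]\ge\cE_\rho[X(\pi')]\}\in\cF_\rho$ and $\pi'$ elsewhere. This is a strategy in $\cS^j_\rho$, and by locality it attains the larger of the two evaluations. The family defining $Z^j(\rho)$ is thus directed upward, so $\cE_\rho[X(\pi^n)]\uparrow Z^j(\rho)$ for some sequence $\pi^n$. By \eqref{dom}, the convergence holds in $\Ltwo$.

Applying $\cE_\sigma$ and using \eqref{tower}, we get $\cE_{\sigma\wedge\rho}[X(\pi^n)]\to\cE_\sigma[Z^j(\rho)]$ in $\Ltwo$. By monotonicity, $\cE_{\sigma\wedge\rho}[X(\pi)]\le\cE_\sigma[Z^j(\rho)]$ for every $\pi\in\cS^j_\rho$. This proves \eqref{dp}. The last assertion follows from $\cS^j_\rho\subset\cS^j_\sigma$.
\end{proof}

The next lemma is the key step. With $a=0$ it gives the continuity of the value, and with $a=\delta$ that of the new reward.

\begin{lemma}\label{l2}
For each $j\ge0$ and each constant $a\ge0$, there is a continuous adapted process $U^{j,a}$, vanishing on $[T,\infty)$, such that $U^{j,a}_\sigma=\cE_\sigma[Z^j(\sigma+a)]$ for every stopping time $\sigma$.
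\end{lemma}

\begin{proof}
For $h\ge0$, set
\[
w(h)=\sup_{|s-t|\le h}|X_s-X_t|,\qquad \varepsilon(h)=jC\sup_t E_t[w(h)^2]^{1/2}.
\]
As $h\downarrow0$, we have $\bar X\ge w(h)\downarrow0$, so $E[w(h)^2]\to0$. By Doob's maximal inequality, the nonincreasing sequence $\varepsilon(2/n)$ tends to $0$ in probability, hence almost surely.

Let $\sigma,\rho,\rho'$ be stopping times, and let $A\in\cF_\sigma$ be an event on which $\sigma\le\rho\wedge\rho'$ and $|\rho-\rho'|\le h$. We postpone $\pi\in\cS^j_\rho$ to a strategy $\pi'\in\cS^j_{\rho'}$ by setting
\[
\tau_i'=\tau_i\vee(\rho'+(i-1)\delta),\qquad i=1,\dots,j.
\]
Since $\tau_i\ge\rho+(i-1)\delta$, on $A$ we have $0\le\tau_i'-\tau_i\le h$, and hence $|X(\pi)-X(\pi')|\le jw(h)$. By \eqref{upper}, $\cE_\sigma[X(\pi)]\le\cE_\sigma[X(\pi')]+\varepsilon(h)$ on $A$. Using \eqref{dp} and the symmetry between $\rho$ and $\rho'$, we obtain
\begin{equation}\label{shift}
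\big|\cE_\sigma[Z^j(\rho)]-\cE_\sigma[Z^j(\rho')]\big|\le\varepsilon(h)\qquad\text{on }A.
\end{equation}

Now fix $n\ge1$. The functions $\phi_k(t)=(1-|nt-k|)^+$, $k=0,1,\dots$, sum to $1$ on $[0,\infty)$. Put $r_k=a+(k+1)/n$, so that $t+a<r_k<t+a+2/n$ whenever $\phi_k(t)>0$, and define
\[
V^n_t=\sum_{k\ge0}\phi_k(t)\,\cE_t[Z^j(r_k)].
\]
The terms with $r_k\ge T$ are zero. Thus $V^n$ is continuous and adapted, and it vanishes on $[T,\infty)$. Apply \eqref{shift} with $\rho=\sigma+a$, $\rho'=r_k$, $A=\{\phi_k(\sigma)>0\}$ and $h=2/n$. Multiplying by $\phi_k(\sigma)$ and summing over $k$ gives
\begin{equation}\label{approx}
\big|V^n_\sigma-\cE_\sigma[Z^j(\sigma+a)]\big|\le\varepsilon(2/n)
\end{equation}
for every stopping time $\sigma$. Letting $\sigma$ run through the rational times, we get
\[
\sup_t|V^n_t-V^m_t|\le\varepsilon(2/n)+\varepsilon(2/m).
\]
So, almost surely, $V^n$ converges uniformly. By \eqref{approx}, the limit is the required process.
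\end{proof}

The auxiliary single stopping problems of \cite{L} are defined by $Y^{(0)}\equiv0$ and, for $j\ge1$ and $t\ge0$,
\begin{equation}\label{rec}
X^{(j)}_t=X_t+\cE_t[Y^{(j-1)}_{t+\delta}],\qquad Y^{(j)}_t=\esssup_{\tau\in\cS^1_t}\cE_t[X^{(j)}_\tau].
\end{equation}
At each step we take the continuous version, whose existence is part of the theorem.

\begin{theorem}\label{main}
Let Assumptions \ref{ag} and \ref{aX} hold. Then \eqref{rec} defines continuous adapted processes $X^{(j)}$ and $Y^{(j)}$, which have square-integrable suprema and vanish on $[T,\infty)$. For $L\ge1$ and a stopping time $\sigma$, set
\begin{equation}\label{opt}
\begin{split}
\tau_1^*&=\inf\{s\ge\sigma:Y^{(L)}_s=X^{(L)}_s\},\\
\tau_i^*&=\inf\{s\ge\tau^*_{i-1}+\delta:Y^{(L-i+1)}_s=X^{(L-i+1)}_s\},\qquad i=2,\dots,L.
\end{split}
\end{equation}
Then $(\tau_1^*,\dots,\tau_L^*)\in\cS^L_\sigma$ and
\begin{equation}\label{result}
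Z^L(\sigma)=Y^{(L)}_\sigma=\cE_\sigma\Big[\sum_{i=1}^LX_{\tau_i^*}\Big].
\end{equation}
\end{theorem}

\begin{proof}
Fix $j\ge1$ and consider the continuous processes $Z^j=U^{j,0}$ and $R^j=X+U^{j-1,\delta}$. For every stopping time $\tau$ we have $Z^j_\tau=Z^j(\tau)$. By \eqref{dp} and \eqref{cash}, $R^j$ is the value of exercising the first right at once:
\begin{equation}\label{R}
R^j_\tau=X_\tau+\cE_\tau[Z^{j-1}(\tau+\delta)]=\esssup_{\pi\in\cS^j_\tau,\ \tau_1=\tau}\cE_\tau[X(\pi)]\le Z^j_\tau .
\end{equation}
Thus $G=Z^j-R^j$ is nonnegative, continuous and zero on $[T,\infty)$. Its first zero $\theta=\inf\{s\ge\sigma:G_s=0\}$ is a finite stopping time, and $G_\theta=0$. We claim that
\begin{equation}\label{claim}
Z^j_\sigma=\cE_\sigma[R^j_\theta].
\end{equation}

By Lemma \ref{l1}, choose $\pi^n\in\cS^j_\sigma$ with $\cE_\sigma[X(\pi^n)]\to Z^j_\sigma$ in $\Ltwo$. Let $\rho_n$ be the first exercise time of $\pi^n$. Then
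\begin{equation}\label{chain}
\cE_\sigma[X(\pi^n)]\le\cE_\sigma[R^j_{\rho_n}]\le\cE_\sigma[Z^j_{\rho_n}]\le\cE_\sigma[Z^j_{\rho_n\wedge\theta}]\le Z^j_\sigma .
\end{equation}
Indeed, in view of \eqref{tower}, the first two inequalities follow from \eqref{R}, and the last two from the final assertion of Lemma \ref{l1}. Hence every term in \eqref{chain} tends to $Z^j_\sigma$ in $\Ltwo$. By \eqref{lower} and Jensen's inequality,
\[
\big(E[\sqrt{G_{\rho_n}}\,]\big)^2\le C^2E\big[\cE_\sigma[Z^j_{\rho_n}]-\cE_\sigma[R^j_{\rho_n}]\big]\to0 .
\]
Passing to a subsequence, we may assume that $G_{\rho_n}\to0$ almost surely. Each path of $G$ is bounded away from $0$ on compact subsets of $[\sigma,\theta)$, so $\rho_n\wedge\theta\to\theta$. By continuity and \eqref{dom}, $Z^j_{\rho_n\wedge\theta}\to Z^j_\theta=R^j_\theta$ in $\Ltwo$. Taking the limit of the fourth term in \eqref{chain} proves \eqref{claim}.

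For every stopping time $\tau\ge\sigma$ we also have $\cE_\sigma[R^j_\tau]\le\cE_\sigma[Z^j_\tau]\le Z^j_\sigma$. Therefore
\[
Z^j_\sigma=\esssup_{\tau\in\cS^1_\sigma}\cE_\sigma[R^j_\tau].
\]
Together with the first equality in \eqref{R}, this says that the pairs $(R^j,Z^j)$ satisfy the recursion \eqref{rec}. Hence $X^{(j)}=R^j$ and $Y^{(j)}=Z^j$ for all $j$. Their suprema are square integrable by \eqref{dom}.

Finally, the times \eqref{opt} form a strategy by construction, and \eqref{claim} with $j=L$ reads
\[
Z^L(\sigma)=\cE_\sigma\big[X_{\tau_1^*}+\cE_{\tau_1^*}[Z^{L-1}(\tau_1^*+\delta)]\big].
\]
For $L=1$ this is \eqref{result}. For $L\ge2$, the vector $(\tau_2^*,\dots,\tau_L^*)$ is the strategy \eqref{opt} for $L-1$ rights starting from $\tau_1^*+\delta$. By induction, $Z^{L-1}(\tau_1^*+\delta)=\cE_{\tau_1^*+\delta}[\sum_{i=2}^LX_{\tau_i^*}]$. Substituting this and using \eqref{tower} and \eqref{cash} gives \eqref{result}.
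\end{proof}

\begin{remark}
For constant $\sigma=t\in[0,T]$, Theorem \ref{main} gives Lemma 3.4 and Theorems 3.5 and 3.6 of \cite{L}. There, $\tau_i^*$ is set equal to $\tau_{i-1}^*+\delta$ when that time exceeds $T$. This agrees with \eqref{opt}, because both processes vanish after $T$. We have not used the condition $(L-1)\delta\le T$. Nor have we used the concavity of $g$, which is already noted to be unnecessary in \cite[Remark 3.8]{L}.
\end{remark}

\begin{remark}
The condition $X_T=0$ ensures that little is lost when an exercise is postponed slightly past maturity. Lemma \ref{l2} fails without it. If $X=1$ on $[0,T]$ and $0<\delta\le T$, the value of two rights drops from $2$ to $1$ just after $T-\delta$. For the linear expectation, such jumps are treated in \cite{B}.
\end{remark}

\section{Optimal multiple stopping: the discrete-time case}

The same argument gives \cite[Theorem 2.6]{L}. In this section, $T$ and $\delta$ are positive integers, and all times and stopping times are integer valued.

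\begin{proposition}
Let Assumption \ref{ag} hold. Let $X_0,\dots,X_T$ be adapted, nonnegative and square integrable, and put $X_i=0$ for $i>T$. Then \eqref{result} holds for the sequences \eqref{rec} and the stopping times \eqref{opt}.
\end{proposition}

\begin{proof}
The proofs of Lemma \ref{l1} and of \eqref{shift} with $h=0$ do not use the continuity of $X$, and $\varepsilon(0)=0$. For an integer $a\ge0$, define $U^{j,a}_i=\cE_i[Z^j(i+a)]$, which vanishes for $i>T$. Applying \eqref{shift} with $\rho=\sigma+a$, $\rho'=i+a$ and $A=\{\sigma=i\}$ shows that $U^{j,a}_\sigma=\cE_\sigma[Z^j(\sigma+a)]$ for every stopping time $\sigma$. This replaces Lemma \ref{l2}. The proof of Theorem \ref{main} now applies: $\theta$ is finite because $G_i=0$ for $i>T$, and $G_{\rho_n}\to0$ forces $\rho_n\wedge\theta=\theta$ for all large $n$, path by path.
\end{proof}

\end{document}
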